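# A Remedy for Valleys at Infinity: Why Variable Elimination Finds Better Minima in Matrix Factorization

Claude

*Autonomous unpublished manuscript*

## Abstract

Variable elimination preserves local minima and the number of negative Hessian eigenvalues, so the classification of critical points cannot explain why it reaches better minima than joint optimization. We give a global explanation for matrix factorization with missing data: joint descent follows valleys that run to infinity, while Gauss–Newton variable projection, the Wiberg method, passes through infinity and returns. We prove a descent inequality that is uniform near the singularities of the reduced function. It implies that, for almost all data, a safeguarded Wiberg iteration converges to a finite local minimum on every connected pattern in rank one, and on tree patterns in every rank. On tree patterns with small noise the limit is a global minimum. Every tree pattern with $\ell$ disjoint column supports has an open set of data on which joint gradient flow and alternating least squares succeed with probability at most about $2^{1-\ell}$, while elimination succeeds almost surely.

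## 1. Introduction

Matrix factorization with missing data is among the separable problems on which the advantage of elimination is best documented. Group the columns of a partially observed matrix $M$ by their sets of observed rows. This gives *supports* $\Omega_1,\dots,\Omega_n$, which form the *pattern*, and fully observed blocks $M_1,\dots,M_n$. For factors $X,Y$ with $r$ columns, let $X_j$ and $Y_j$ be the rows belonging to block $j$. The joint and reduced objectives are

$$F(X,Y)=\sum_{j=1}^n\|M_j-X_jY_j^T\|^2,\qquad f(X)=\min_Y F(X,Y).\tag{1}$$

A small example shows the mechanism. Josz and Li (2023) observed that

$$F=(x_1y_1-1)^2+(x_2y_1-1)^2+(x_2y_2-1)^2$$

has no spurious local minimum and only strict saddles, and that gradient descent nevertheless fails on it. Let us eliminate $y$. For $x=(\cos\theta,\sin\theta)$ with $x_2\ne0$,

$$f(x)=1-\sin2\theta .$$

Start at $-\pi/4<\theta<0$ with the optimal $y$, so that $1<F<2$. On both edges of this sector $F\ge2$. No continuous descent of $F$ can leave it, and as $\theta\uparrow0$ the optimal $y_2=1/x_2$ tends to $-\infty$. The reduced function, however, extends smoothly across $\theta=0$ with slope $-2$. A reduced step crosses that point, $y_2$ returns from $+\infty$, and descent continues to $f=0$.

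At $\theta=-\pi/4$ a saddle has become a maximum, as in Gan et al. (2025). The difference between success and failure arises at $\theta=0$, which is not critical for $f$. This leads to our question:

*Does passage through infinity provably make variable elimination more likely to find the global minimum, at every size and rank?*

It does, on a class of patterns that includes chains of overlapping windows. Theorems 1–4 establish the success of elimination, and Theorems 5 and 6 establish the failure of joint methods. The main difficulty is that, beyond this example, $f$ has non-removable discontinuities at the points that must be crossed.

Norms are Euclidean or Frobenius. We write $\operatorname{col}A$ for the column space of $A$, $A_S$ for its rows in $S$, and $P_L$ for the orthogonal projector onto $L$. A *descent path* is a continuous curve along which $F$ does not increase.

## 2. Related Work and Analysis

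Variable projection is due to Golub and Pereyra (1973). The Gauss–Newton form used here goes back to Kaufman (1975) and Wiberg (1976), and Ruhe and Wedin (1980) found that its local rate is comparable to the joint one. Its far better behavior from random starts was demonstrated by Okatani and Deguchi (2007) and Hong and Fitzgibbon (2015), and it underlies initialization-free bundle adjustment (Weber et al., 2026).

Several explanations have been offered. Hong et al. (2017) compare individual updates. Gan et al. (2025) compare Hessians and show that the Morse index is preserved. Michelena et al. (2026) and Kalra et al. (2026) estimate local basins. Dus (2026) shows that the objective is benign when the model subspace ranges over a whole Grassmannian. We know of no earlier theorem separating the success probabilities of the two approaches on (1).

Obstructions are known for both formulations. The joint problem can have minima at infinity (Josz and Li, 2023) and exponentially many spurious minima (Yalcin et al., 2022). Even in rank one it is NP-hard, and its infimum need not be attained (Gillis and Glineur, 2011). Dai et al. (2011) found that gradient descent on $f$ is trapped near its singularities and proposed a nonlocal transfer step, a precedent for our safeguard. Dai et al. (2012) obtained guarantees for exact rank-one data by changing the objective. We keep the least-squares objective.

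Our proofs borrow two ideas. The averaging in Theorem 1 is a form of Boole's (1857) identity, expressed through the rank-one eigenvalue problem (Golub, 1973). Theorem 2 uses the correspondence between data and critical points of the distance function (Draisma et al., 2016). See Qi et al. (2020) for generic existence of best approximations over $\mathbb C$.

## 3. Main results

Suppose every $X_j$ has rank $r$. Put $L_j=\operatorname{col}X_j$, $P_j=P_{L_j}$, $Y_j^T=X_j^\dagger M_j$ and $R_j=(I-P_j)M_j$, so that $f=\sum_j\|R_j\|^2$. We write $Y(X)$ for this optimal $Y$. The *Wiberg direction* $D(X)$ is the minimum-norm solution of

$$\min_D\ \sum_j\|R_j-(I-P_j)D_jY_j^T\|^2.\tag{2}$$

The *predicted decrease* $\Delta$ is $f$ minus this minimum. For a fixed nonzero $z\in\mathbb R^r$, let $\Delta(z)$ be the predicted decrease when $D$ is restricted to the form $dz^T$. If $r=1$, then $\Delta(z)=\Delta$.

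### 3.1 Foundations: Descent Across Singularities

**Question 1.** *How much of the predicted decrease can be realized when some $X_j$ is nearly singular?*

**Theorem 1 (No Stalling).** *Take any pattern, data and rank. Let every $X_j$ have rank $r$, and let $dz^T$ solve the restricted problem (2). For each $\varepsilon>0$ there is an open interval of real $\eta$ on which*

$$f(X+\eta dz^T)<f(X)-\frac{\Delta(z)}{n}+\varepsilon .$$

**Proof.** Put $a_j=X_j^\dagger d_j$, $\alpha_j=z^Ta_j$ and $E_j=(I-P_j)d_j(Y_jz)^T$. For $\tau=1/\eta\ne-\alpha_j$, direct multiplication gives

$$(X_j+\eta d_jz^T)\Big(I-\frac{a_jz^T}{\tau+\alpha_j}\Big)Y_j^T=X_jY_j^T+\frac{E_j}{\tau+\alpha_j}.$$

This is a feasible fit at the new point. Hence $f(X+\eta dz^T)\le f(X)-\psi(\tau)$, where

$$\psi(\tau)=\sum_j\Big[\frac{2\langle R_j,E_j\rangle}{\tau+\alpha_j}-\frac{\|E_j\|^2}{(\tau+\alpha_j)^2}\Big].$$

By the normal equations, $\sum_j\langle R_j,E_j\rangle=\sum_j\|E_j\|^2=\Delta(z)=:\Lambda$. If $\Lambda=0$ we are done. Otherwise discard the terms with $E_j=0$ and merge those with equal $\alpha_j$. This leaves $m\le n$ distinct poles, and

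$$\psi(\tau)=\sum_{i=1}^m\Big[\frac{2c_i}{\tau+\alpha_i}-\frac{b_i^2}{(\tau+\alpha_i)^2}\Big],\qquad b_i>0,\quad\sum_i c_i=\sum_i b_i^2=\Lambda .$$

Let $\phi_1,\dots,\phi_m$ be orthonormal eigenvectors of $-\operatorname{diag}(\alpha)+(m/\Lambda)bb^T$, with eigenvalues $\tau_k$. Then

$$(\tau_k+\alpha_i)\phi_k(i)=(m/\Lambda)\,b_i\langle b,\phi_k\rangle .$$

If $\langle b,\phi_k\rangle$ were zero, $\phi_k$ would be a coordinate vector up to sign, contradicting $b_i>0$. So no $\tau_k$ is a pole. The weights $\pi_k=\langle b,\phi_k\rangle^2/\Lambda$ sum to one, and orthonormality gives, for every $i$,

$$\sum_k\frac{\pi_k}{\tau_k+\alpha_i}=\frac1m,\qquad\sum_k\frac{\pi_kb_i^2}{(\tau_k+\alpha_i)^2}=\frac{\Lambda}{m^2}.$$

Thus $\sum_k\pi_k\psi(\tau_k)=\Lambda/m$, and $\psi(\tau_k)\ge\Lambda/n$ for some $k$. Take $\tau$ near $\tau_k$, avoiding $0$ and all the $-\alpha_j$. ∎

**Remark 1.** No condition number appears. The step may be negative or lie beyond a pole, so backtracking need not find it. One symmetric eigenvalue problem locates it.

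### 3.2 Removing the Valleys: Convergence to a Finite Minimum

**Question 2.** *Can the reduced iteration still be lost at infinity?*

A pattern is a *tree pattern* for rank $r$ if every block has at least $r$ columns and the supports can be ordered so that the following hold.

- **(T1)** For $j\ge2$, the *separator* $\Omega_j\cap(\Omega_1\cup\dots\cup\Omega_{j-1})$ has at least $r$ rows and lies in one earlier support, the parent of $j$.
- **(T2)** Call a separator *thick* if it has more than $r$ rows. A thick separator is equal to or disjoint from each other separator.
- **(T3)** Each support has at least $r$ rows lying in no thick separator.

The pattern is *thin* if no separator is thick. The band $\Omega_j=\{j,\dots,j+r\}$ is thin. A chain of windows with overlaps of any size at least $r$, each window keeping $r$ rows of its own, is a tree pattern.

By (T1), the supports containing a given row form a subtree. With (T2), this shows that a thick separator meeting $\Omega_j$ is contained in it.

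In this subsection, **either $r=1$ and the bipartite graph of observed entries is connected, or the pattern is a tree pattern.** A pair $(X,Y)$ is *regular* if all $r\times r$ minors of both factors are nonzero, and $X$ is regular if $(X,Y(X))$ is. If $M=UV^T$ with $(U,V)$ regular, then $X=U$ is regular. Since the conditions are polynomial, almost every $X$ is regular for such data, and also for almost all data.

**Proposition 1.** *At every regular $X$ there is a $z$ with $\Delta(z)\ge\Delta/(2nr)$.*

**Proof.** The claim is immediate for $r=1$, so consider a tree pattern. For each thick separator $S$ let $N_S=\operatorname{col}X_S$, and put

$$W_j=\{v\in\mathbb R^{\Omega_j}:v_S\in N_S\text{ for all thick }S\subset\Omega_j\}\supset L_j.\tag{3}$$

Every $v\in W_j$ extends to a vector $d$ with $d_j=v$ and $d_l\in L_l$ for $l\neq j$. Indeed, for each tree edge at $j$, with separator $S$, write $v_S=X_Sa$ and set $d=Xa$ on the branch behind that edge.

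Let $\mathcal T$ be the space of tuples $((I-P_j)D_jY_j^T)_j$, so that $\Delta=\|P_{\mathcal T}R\|^2$. Consider two kinds of subspaces.

- $\mathcal T_j$ consists of the tuples equal to $AY_j^T$ in block $j$ and zero elsewhere, where the columns of $A$ lie in $W_j\cap L_j^\perp$.
- $\mathcal T_S$, for thick $S$, consists of the tuples $(A_jY_j^T)_j$, where the columns of $A$ are supported on $S$ and orthogonal to $N_S$.

These subspaces are mutually orthogonal, and there are fewer than $2n$ of them. Subtracting from $D$ its components normal to the $N_S$ shows that their sum contains $\mathcal T$.

Each subspace is a space of matrices $AY_\bullet^T$, where $Y_\bullet$ is $Y_j$ or the stack of the $Y_j$ with $\Omega_j\supset S$. Each rank-one element $v(Y_\bullet z)^T$ is produced by a direction $dz^T$: use the extension above for $\mathcal T_j$, and $d=v$ for $\mathcal T_S$. So the sum equals $\mathcal T$.

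The projection of $R$ onto some summand has squared norm at least $\Delta/(2n)$ and rank at most $r$. Its leading singular pair supplies $z$. ∎

**The safeguarded Wiberg iteration.** Fix $0<h<1/(2n^2r)$ and a regular $X^0$. Stop if $\Delta=0$. Otherwise call a new point *acceptable* if it is regular and lowers $f$ by more than $h\Delta$.

1. Take the ordinary step $X+hD(X)$ if it is acceptable.
2. If it is not, choose $z$ as in Proposition 1 and the corresponding $d$, by a fixed semialgebraic rule. Move to $X+\eta dz^T$, with $\eta$ drawn from any density on the acceptable values.

The acceptable values contain an interval, by Theorem 1 and because a line through a regular point has finitely many irregular points. For $r=1$, step 2 is a line search along the Wiberg direction itself.

**Theorem 2 (No Escape to Infinity).** *For almost every $M$ there is an $h_0>0$ with the following property. If $h<h_0$ and $X^0$ has a density, then almost surely $X^kY(X^k)^T$ converges to $\bar X\bar Y^T$, where $(\bar X,\bar Y)$ is a local minimizer of $F$.*

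**Proof.** *The set of fits.* Let $q$ be the number of observed entries, and let $Z\subset\mathbb R^q$ be the set of fits $p=(X_jY_j^T)_j$ of regular pairs. Normalize $r$ rows of $X_1$ to the identity. Under either hypothesis on the pattern, the remaining rows of $X$ and $Y$ can be computed successively, each from $r$ known rows of the other factor and $r$ entries of $p$. This gives a smooth left inverse of the parametrization on a neighborhood of $Z$. Hence $Z$ is a semialgebraic submanifold, diffeomorphic to the regular pairs modulo $GL_r$.

The tangent space $T_pZ$ consists of the tuples $(D_jY_j^T+X_jB_j^T)_j$. Since $X_j^TR_j=0$, at every iterate

$$\Delta=\|P_{T_pZ}(M-p)\|^2 .$$

*Generic data.* The set $\mathcal N=\{(p,M):p\in Z,\ M-p\perp T_pZ\}$ is a semialgebraic manifold of dimension $q$. Its frontier $\overline{\mathcal N}\setminus\mathcal N$ has smaller dimension (Bochnak et al., 1998, Proposition 2.8.13). We exclude three null sets of data.

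- The first is the projection of the frontier.
- The second is the set of critical values of $(p,M)\mapsto M$ on $\mathcal N$. For the remaining $M$, the critical points of $\|M-p\|^2$ on $Z$ are nondegenerate (Milnor, 1963, §6). They form a discrete semialgebraic set, so there are finitely many.
- The third is the set where two such critical points $p\ne p'$ have equal values. Locally both move smoothly with $M$, and the difference of their values has gradient $2(p'-p)\neq0$. This set therefore lies in countably many hypersurfaces.

*Convergence.* Acceptability gives $h\sum_k\Delta_k\le f(X^0)$, so $\Delta_k\to0$. Put $M^k=M-P_{T_{p^k}Z}(M-p^k)$. Then $(p^k,M^k)\in\mathcal N$, $M^k\to M$ and $\|p^k\|\le\|M\|$. Any accumulation point $\bar p$ satisfies $(\bar p,M)\in\overline{\mathcal N}$, and hence $(\bar p,M)\in\mathcal N$.

All accumulation points have the value $\lim f(X^k)$, so there is only one. By the left inverse, the normalized factors converge to a regular critical pair $(\bar X,\bar Y)$. The Hessian of $f$ on the Grassmannian is a Schur complement of the joint Hessian (Gan et al., 2025), so it too is nondegenerate there.

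*Saddles.* Near any of the finitely many regular critical subspaces, with $X$ orthonormal, we have $\|D\|^2\le C\Delta$. Consequently

$$f(X+hD)\le f(X)-2h\Delta+C'h^2\Delta .$$

For small $h$, step 1 is therefore always taken there. It induces a smooth map of the Grassmannian, because $D(XG)=D(X)G$ for invertible $G$. Its derivative at the critical point is $I-\frac h2B^{-1}\nabla^2f$, where $B\succ0$ is the Gauss–Newton matrix. Unless the point is a local minimum, this derivative has an eigenvalue greater than one. Convergence to the point then requires some iterate to lie on its local stable manifold, a null set.

It remains to show that every $X^k$ has a density. The map in step 1 is rational, and for small $h$ its Jacobian determinant is not identically zero. In step 2, $dz^T$ is a semialgebraic function of $X$, hence smooth almost everywhere. The Jacobian determinant of $X\mapsto X+\eta dz^T$ is a polynomial in $\eta$ equal to one at zero, so it is nonzero for almost every $(X,\eta)$. Both steps preserve absolute continuity. ∎

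**Remark 2.** The convergence argument applies to every regular start and yields one of finitely many values. So, for every connected pattern, a best real rank-one approximation exists for almost all data.

**Remark 3.** Proposition 1 needs a hypothesis on the pattern when $r\ge2$. The $4\times4$ pattern with missing diagonal has generic completion rank two, but three is also a typical real rank (Bernstein et al., 2020). With $r=2$ we then have $\Delta=f$ at generic points, while $\inf f>0$ on an open set of data. No method can always realize a fixed fraction of $\Delta$ there.

### 3.3 A Unifying Viewpoint: The Compactified Landscape

**Question 3.** *When is the limit a global minimum?*

For a tree pattern, let $\mathcal X$ be the set of all families of $r$-dimensional subspaces $N_S\subset\mathbb R^S$, for thick $S$, and $L_j\subset W_j$, with $W_j$ defined by (3). It is a bundle of products of Grassmannians over a product of Grassmannians, hence a compact manifold. The function $f=\sum_j\|(I-P_{L_j})M_j\|^2$ is smooth on it.

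Wherever each $L_j$ has rank $r$ on its separators, bases can be matched along the tree to recover $\operatorname{col}X$ uniquely and smoothly. The regular subspaces therefore form an open subset of $\mathcal X$. Points at infinity of the joint problem, where this matching fails, are ordinary points of $\mathcal X$.

**Theorem 3 (Global Convergence).** *Fix a tree pattern of any rank and a regular pair $(U,V)$.*

*(i) For almost every $M$ in a neighborhood of the observed part of $UV^T$, the limit in Theorem 2 is a global minimizer. On a thin pattern this holds for almost every $M$ without restriction.*

*(ii) If the pattern is thin and $M=UV^T$, take $h=1/(3n^2r)$. From every regular start,*

$$f(X^k)\le\Big(1-\frac1{3n^2r}\Big)^kf(X^0),\qquad X^kY(X^k)^T\to UV^T .$$

**Proof.** We use the standard fact that a critical point of $L\mapsto\|(I-P_L)A\|^2$ with positive semidefinite Hessian is a global minimizer (Baldi and Hornik, 1989).

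(i) Since regular $X$ are dense, $\inf F\ge\min_{\mathcal X}f$. It suffices to show that every local minimum of $f$ on $\mathcal X$ is global. For a thin pattern, $\mathcal X$ is a product with one summand of $f$ on each factor, and the fact applies directly.

For a general tree pattern, first let $M=UV^T$. Write $M_S$ for the observed part of the rows in $S$. Then

$$f=\sum_{S\text{ thick}}\|(I-P_{N_S})M_S\|^2+\sum_j\|(I-P_{L_j})P_{W_j}M_j\|^2.\tag{4}$$

By (T3), $P_{W_j}M_j$ has rank exactly $r$ for every choice of the $N_S$.

Consider a critical point with positive semidefinite Hessian. Varying $L_j$ alone shows that $L_j=\operatorname{col}(P_{W_j}M_j)$. This formula defines a smooth section of the bundle, on which the second sum in (4) vanishes. Varying $N_S$ along the section shows that $N_S=\operatorname{col}U_S$. So there is exactly one such point. By (4), $f$ grows quadratically around it, and its Hessian is positive definite.

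Now perturb $M$ slightly. By compactness, every critical point with positive semidefinite Hessian lies in a small coordinate ball around that point. The perturbed $f$ is strictly convex on this ball. It therefore has only one local minimum on $\mathcal X$.

(ii) Here $W_j=\mathbb R^{\Omega_j}$, and the rows of $R_j$ lie in the row space of $M_j$, which is $\operatorname{col}Y_j$. Thus $R\in\bigoplus_j\mathcal T_j=\mathcal T$ and $\Delta=f$. Acceptability gives the rate. The left inverse in the proof of Theorem 2 gives convergence of the unobserved entries. ∎

One may suspect that the nonlocal safeguard is responsible for these results. On thin patterns the plain iteration also succeeds, with arbitrarily small steps and no line search.

**Theorem 4 (Passage by Small Steps).** *Let the pattern be thin and $\sigma_r(M_j)>\sigma_{r+1}(M_j)$ for all $j$. Suppose the leading left singular subspace $L_j^*$ of each $M_j$ has rank $r$ on its separators. Iterate $X^{k+1}=X^k+\eta_kD(X^k)$, with independent $\eta_k$ uniform on $[h,2h]$. For almost every $X^0$ there is a $C$ such that, with probability at least $1-C\sqrt h$, $\operatorname{col}X^k$ converges to the column space of a global minimizer.*

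The hypotheses hold for almost all data and for all regular exact data. The proof is in Appendix A.

## 4. Examples: The Failure of Joint Optimization

### 4.1 Rank-1 Case

We first show that failure is typical. Take $n$ columns with supports $\{j,j+1\}$, and let $M=uv^T$ have independent standard Gaussian factors. Almost surely, Theorem 3(ii) applies to this problem.

**Theorem 5 (Trapping on Random Data).** *Let $x^0$ be standard Gaussian and $y^0=y(x^0)$. Run gradient flow on $F$, with any fixed positive learning rate for each coordinate. There is an absolute constant $c>0$ such that, for $n\ge4$, with probability at least $1-e^{-cn}$ the trajectory is unbounded and $F\ge cn$ at all times.*

**Proof.** Place the variables $x_1,y_1,x_2,\dots$ on the vertices of a path. An edge $e$ carries a datum $\mu_e$ and the product $p_e$ of its endpoints. Put

$$J_e=p_e(\mu_e-p_e)\le\mu_e^2/4 .$$

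The variable $w$ between edges $e$ and $e+1$ obeys $w\dot w=\lambda_w(J_e+J_{e+1})$, with $\lambda_w>0$. If the endpoints $w,w'$ of $e$ are nonzero, then

$$\dot J_e=p_e(\mu_e-2p_e)\Big[\frac{\lambda_w}{w^2}(J_{e-1}+J_e)+\frac{\lambda_{w'}}{w'^2}(J_e+J_{e+1})\Big].\tag{5}$$

The prefactor equals $J_e-p_e^2$. It is negative if $J_e<0$ or $p_e>\mu_e/2>0$.

Label seven consecutive edges $-3,\dots,3$, starting at an $x$-vertex. Call them a *trap* if $\mu_{-1},\mu_0,\mu_1>3$, $|\mu_{\pm3}|<1$, and

$$p_0<0,\quad p_{\pm1}>\mu_{\pm1}/2,\quad J_0>-1,\quad J_{\pm1}<1,\quad J_{\pm2}>-1 .$$

A trap persists forever. At a first exit time these inequalities would hold weakly, and we exclude each equality in turn.

- If $p_{\pm1}=\mu_{\pm1}/2$, then $J_{\pm1}>9/4$, which is impossible. Both endpoints of edge $0$ are factors of $p_{\pm1}>0$, so also $p_0\ne0$.
- If $J_2=-1$, then $J_1+J_2\le0$ and $J_2+J_3<0$. By (5), $\dot J_2>0$, which is impossible at a first exit. The same holds for $J_{-2}$.
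- If $J_1=1$, then $J_0+J_1\ge0$ and, by the previous case, $J_1+J_2>0$. So $\dot J_1<0$, which is impossible. The same holds for $J_{-1}$.
- If $J_0=-1$, both sums in (5) are now negative. So $\dot J_0>0$, which is impossible.

An initial trap has positive probability. To see this, choose the three ratios of consecutive $x$-variables in the window as follows. Fit the edge pairs $(-3,-2)$ and $(1,2)$ exactly, and make the middle ratio small and negative. Then $p_{-1}$ is close to $\mu_{-1}$, $p_0$ is slightly negative, and all the inequalities hold strictly.

The $\lfloor n/4\rfloor$ disjoint windows of eight vertices are independent, and each trap contributes at least $9$ to $F$. Hoeffding's inequality gives the bound.

Finally, a bounded trajectory would accumulate at a critical point. There all $J_e$ vanish, by induction from an end of the path. But $J_0<0$ throughout the closure of a trap. ∎

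**Remark 4.** The learning rates are arbitrary. Training $y$ faster than $x$ by any finite factor does not remove the traps.

### 4.2 The Rank-$r$ Case: An Orientation Barrier

In higher rank the obstruction is the sign of a determinant, and it constrains every descent path.

**Theorem 6 (Exponential Separation).** *Let a tree pattern of any rank have $\ell\ge2$ pairwise disjoint supports, and let $\varepsilon>0$. There are a nonempty open set $\mathcal O$ of data and a $\gamma>0$ such that the following hold for standard Gaussian $X^0$.*

*(i) For almost every $M\in\mathcal O$ and all small $h$, the safeguarded Wiberg iteration converges to a global minimizer almost surely.*

*(ii) For every $M\in\mathcal O$, each of the following methods keeps $F\ge\inf F+\gamma$ forever, with probability at least $1-2^{1-\ell}-\varepsilon$:*

- *(a) one sweep of alternating least squares, followed by any descent path;*
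- *(b) gradient flow, with the entries of $Y_j^0$ drawn independently from $N(0,\|M_j\|^2)$.*

**Proof.** Call the $\ell$ disjoint blocks *strong*. Fix a regular $(U,V)$ and multiply $V_j$ by $\delta$ in every other block. The pair remains regular for $\delta>0$. Let $F_\delta$ be the objective for these exact data, and let $\beta$ be the least $\sigma_r(M_j)^2$ among strong blocks.

*The barrier.* If $U_j^TX_j$ is singular for a strong $j$, some unit vector $v\in\operatorname{col}U_j$ is orthogonal to $\operatorname{col}X_j$. Then $F_\delta\ge\|v^TM_j\|^2\ge\beta$. So the signs

$$s_j=\operatorname{sign}\det(U_j^TX_j),\qquad j\text{ strong},$$

are constant along every curve in $\{F_\delta<\beta\}$.

*Unequal signs have a cost.* Fix $\delta>0$ and suppose $F_\delta\to0$ along a sequence. Then $\operatorname{col}X_j\to\operatorname{col}U_j$ for all $j$, so $X_j=(U_j+o(1))G_j$ with $G_j$ invertible. Comparison on a separator gives $G_jG_l^{-1}\to I$ for adjacent blocks. Hence $XG_1^{-1}\to U$, and eventually every $s_j$ equals $\operatorname{sign}\det G_1$. There is therefore a $\gamma\in(0,\beta/16)$ such that unequal signs imply $F_\delta\ge9\gamma$.

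*The signs are fair.* In (a), the sweep first gives $Y_j^T=K_jV_j^T$, where $K_j=(X_j^0)^\dagger U_j$ is almost surely invertible. It then updates $X$. Rows outside the strong supports do not depend on $\delta$, and $X_j\to U_jK_j^{-1}$ for strong $j$ as $\delta\to0$. Thus $F_\delta\to0$, and the $s_j$ tend to $\operatorname{sign}\det(U_j^TX_j^0)$. These limits are independent fair signs.

In (b), at $\delta=0$ the other $Y_j$ stay zero and the strong blocks evolve independently. For a fully observed matrix of rank $r$, gradient flow converges to an exact factorization from almost every start (Bah et al., 2022). Multiplying $X_j$ and $Y_j$ on the right by a reflection preserves the initial law, commutes with the flow, and reverses $s_j$. The limiting signs are again independent and fair. The state at a large fixed time depends continuously on $\delta$.

In both cases, for small $\delta>0$, the method reaches a state with $F_\delta<\beta/4$ and unequal signs with probability greater than $1-2^{1-\ell}-\varepsilon/2$.

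*Perturbation.* Fix this $\delta$ and its $\gamma$. Let $\mathcal O$ be a ball of radius less than $\sqrt\gamma$ about the exact data, so that $|\sqrt F-\sqrt{F_\delta}|<\sqrt\gamma$. For each random draw, the state just reached is continuous in the data. If $\mathcal O$ is small, this state has $F<\beta/4$ and unequal signs with probability at least $1-2^{1-\ell}-\varepsilon$.

Any subsequent descent path stays in $\{F_\delta<\beta\}$. Along it $F_\delta\ge9\gamma$, and so $F\ge4\gamma$, whereas $\inf F\le\gamma$. This proves (ii). After shrinking $\mathcal O$, Theorem 3(i) gives (i). ∎

**Remark 5.** Case (a) includes alternating least squares itself, since $F$ decreases along the segment of each half-step. It also includes a switch to a Levenberg–Marquardt flow. For the band $\Omega_j=\{j,\dots,j+r\}$ one may take $\ell=\lceil n/(r+1)\rceil$, and by Theorem 4 the plain Wiberg iteration succeeds there with probability tending to one as $h\to0$.

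## 5. Conclusion

On tree patterns, the joint and reduced problems have the same regular local minima, yet their success probabilities can differ exponentially. The reduced objective extends smoothly over the points at infinity that end joint descent, and Gauss–Newton steps cross those points.

Exact data on tree patterns can also be completed by direct matching. Our theorems concern the behavior of iterative least-squares methods, in exact arithmetic. They do not cover joint methods whose steps jump over ridges of $F$. Bands with overlapping thick separators in rank $r\ge2$, Levenberg–Marquardt damping of the reduced iteration, and neural networks remain open.

## Appendix A. Proof of Theorem 4

Here $\mathcal X$ is the product of the Grassmannians of $r$-planes in the $\mathbb R^{\Omega_j}$. Let $Q_j$ be a locally smooth orthonormal basis of $L_j$. A *separator minor* is $\det(Q_j)_S$ for a separator $S$ at $j$, with each pair $(j,S)$ counted once. Let $\Sigma$ be the set where one of them vanishes. Off $\Sigma$, the point $L=(L_j)_j$ determines $\operatorname{col}X$.

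**1. The limiting flow.** By the extension property in Proposition 1, problem (2) decouples over the blocks. With $C_j=M_jM_j^T$ and $X_j=Q_jG_j$, its solution satisfies $(I-P_j)D_j=H_jG_j$, where

$$H_j=(I-Q_jQ_j^T)C_jQ_j(Q_j^TC_jQ_j)^{-1}.$$

The field $H$ is the gradient of $\frac12\sum_j\log\det(Q_j^TC_jQ_j)$. This function is analytic wherever it is finite, including on $\Sigma$, and has compact superlevel sets. By Łojasiewicz's theorem, each trajectory of the flow $\Phi_t$ of $H$ converges.

At an equilibrium, each $L_j$ is invariant under $C_j$. The linearization has eigenvalues $\lambda'/\lambda-1$, where $\lambda$ and $\lambda'$ are eigenvalues of $C_j$ on $L_j$ and $L_j^\perp$. All are negative at $L^*=(L_j^*)_j$, and one is positive at any other equilibrium. By the center-stable manifold theorem, almost every trajectory converges to $L^*$. This point minimizes $f$ and lies off $\Sigma$.

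**2. Crossings are simple.** The zero sets of the separator minors are empty or are distinct irreducible hypersurfaces. Their intersections and singular sets have codimension at least two, so almost every trajectory avoids them. Apply Sard's theorem to $(t,L)\mapsto\Phi_{-t}(L)$, with $L$ in the remaining part of $\Sigma$. It shows that almost every trajectory meets $\Sigma$ only transversally.

Fix such a trajectory, converging to $L^*$. It has finitely many crossings. At each, exactly one minor $\rho=\det(Q_j)_S$ vanishes, and $\dot\rho\neq0$.

**3. One step near a crossing.** Root the tree at $j$ and set $X_j=Q_j$. Extend to each child $l$, with separator $S'$, by

$$X_l=Q_l\,(Q_l)_{S'}^{-1}X_{S'}.$$

The vanishing minor is never inverted. After orthonormalization we obtain a matrix $X(L)$ that is smooth across $\Sigma$. In $X_l=Q_lG_l$, the determinant of $G_l$ contains the factor $\rho$ at most once, and its other factors do not vanish. Hence

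$$\sigma_r(X_j)\ge c,\qquad\sigma_r(X_l)\ge c|\rho|\quad\text{for all }l.$$

Since $D(XG)=D(X)G$, we may compute the step from this representative. Let $\dot X$ be its derivative along $H$. Off $\Sigma$ we have $D=(I-XX^T)\dot X$, so

$$X+\eta D=X(\Phi_\eta L)\,(I-\eta X^T\dot X)+O(h^2).$$

Call a step *unlucky* if $|\rho(\Phi_\eta L)|<h^{3/2}$. For any other step and small $h$, taking column spaces block by block shows that the new point $L^+$ lies off $\Sigma$ and satisfies

$$\operatorname{dist}(L^+,\Phi_\eta L)\le\frac{Ch^2}{|\rho(\Phi_\eta L)|},\qquad\rho(L^+)=\rho(\Phi_\eta L)+O(h^2).\tag{A1}$$

The second estimate holds because $\rho$ depends only on $L_j$. Away from $\Sigma$, the one-step error is $O(h^2)$.

**4. Summing the errors.** Near $L^*$ the step is smooth in $(L,\eta)$ and fixes $L^*$. In normal coordinates centered there, it is $L+\eta H(L)+O(h^2\|L\|)$. For small $h$ it therefore contracts a fixed ball to $L^*$. Choose $T$ so that $\Phi_T(L^0)$ lies in the interior of this ball.

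Choose short time windows around the crossings and a narrow tube around the trajectory on $[0,T]$. In the tube, arrange that $\dot\rho$ has a fixed sign and $|\dot\rho|\ge c$ during each window, and that all minors are bounded away from zero outside the windows. Follow the iteration, at times $t_k=\sum_{i<k}\eta_i$, until it leaves the tube or takes an unlucky step.

By (A1), within a window $\rho$ moves monotonically by at least $ch/2$ per step. Only $O(1)$ steps start with $|\rho|=O(h)$, and only these can be unlucky. For each of them, the unlucky $\eta$ form a set of length $O(h^{3/2})$. The total probability of an unlucky step is thus $O(\sqrt h)$.

Otherwise the one-step errors sum to at most

$$Ch+Ch^2\Big(h^{-3/2}+\sum_{1\le i\le C/h}\frac1{ih}\Big)=O(\sqrt h).$$

By the discrete Grönwall inequality, $L^k$ stays within $O(\sqrt h)$ of $\Phi_{t_k}(L^0)$ up to time $T$. For small $h$ it never leaves the tube, enters the contracting ball, and converges to $L^*$. ∎
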